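\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\usepackage[margin=1in]{geometry}
\titleformat*{\section}{\centering}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\bb}{\mathbf b}
\newcommand{\cc}{\mathbf c}
\newcommand{\ave}{\operatorname{ave}}

\title{OPTIMAL ESTIMATION OF THE GQARCH-IT\^O MODEL WITHOUT STATIONARITY: FIVE REGIMES OF MINIMAX RATES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

The GQARCH-It\^o model describes volatility asymmetry at daily and intraday frequencies. With $n$ days and $m$ noisy prices per day, its quasi-maximum likelihood estimator has error $O_p(n^{-1/2}+m^{-1/4})$ under stationarity and moment conditions, and is asymptotically normal if $n^2/m\to0$. In this paper we drop these conditions and determine the locally minimax rate for each parameter. There are five regimes. The rate for the two GARCH coefficients moves from $n^{-1/2}m^{-1/4}$ to the noise-free rate $(nm)^{-1/2}$, with a phase transition where the tail exponent of the variance equals $1/2$. The rate for the intercept and the asymmetry coefficient is $n^{-1/2}m^{-1/4}$, $(nm)^{-1/4}$ or $m^{-1/4}$, according as the model is stable, critical or explosive. One estimator attains all these rates without knowing the regime, and its studentized error is asymptotically standard normal in every regime.

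\medskip
\noindent\textbf{Keywords:} Volatility asymmetry; Microstructure noise; Nonstationarity; Heavy tails; Minimax rates.

\noindent\textbf{MOS subject classification:} 62M10, 62M05, 62F12

\section{INTRODUCTION}

Daily returns are commonly described by GARCH models (Bollerslev, 1986), and intraday prices by It\^o processes observed with noise. Kim and Wang (2016) joined the two descriptions in the GARCH-It\^o model. Yuan et al.\ (2021) added the asymmetric term of Sentana (1995) and obtained the GQARCH-It\^o model, with intercept $\omega$, GARCH coefficients $\beta,\gamma$ and asymmetry coefficient $\alpha$. They fit the daily recursion to realized volatilities. Their Theorem 1 gives the rate $n^{-1/2}+m^{-1/4}$, and their Theorem 2 gives root-$n$ normality when $n^2/m\to0$. Results of the same form hold for the realized and overnight GARCH-It\^o models (Song et al., 2021; Kim, Shin and Wang, 2022). For a network model, Song (2026) obtains root-$n$ normality when $n=o(m)$.

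All these limit theorems assume stationarity and finite moments of the volatility. For daily data such assumptions are known to be avoidable. Jensen and Rahbek (2004) and Francq and Zako\"ian (2012, 2013) showed that the GARCH coefficients keep the rate $n^{-1/2}$ in explosive models, while the intercept cannot be consistently estimated there. For noisy high-frequency data on a fixed interval, Gloter and Jacod (2001) showed that the optimal rate for a Gaussian martingale ranges from $m^{-1/4}$ to $m^{-1/2}$, depending on the size of the noise. For ergodic diffusions with noise, Nakakita and Uchida (2018) obtained what is here the rate $n^{-1/2}m^{-1/4}$, under a balance condition that corresponds to $n^2/m\to0$.

In the GQARCH-It\^o model these two effects interact. On a very volatile day the noise is relatively small, so the day says much about $(\beta,\gamma)$, but it says almost nothing about $(\omega,\alpha)$. The optimal rates therefore depend on the long-run behaviour of the volatility. They are listed in Table 1, in terms of a Lyapunov exponent $\lambda$ and a tail exponent $\kappa$ defined in Section 2.

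\begin{table}[h]
\centering
\caption{Locally minimax rates. The table defines $I_0$ and $I_1$.}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clll}
\hline\hline
Regime&Condition&$(\beta,\gamma)$: $I_0^{-1/2}$&$(\omega,\alpha)$: $I_1^{-1/2}$\\
\hline
I&$\lambda<0,\ \kappa>1/2$&$n^{-1/2}m^{-1/4}$&$n^{-1/2}m^{-1/4}$\\
II&$\lambda<0,\ \kappa=1/2$&$\{n\log(n\wedge m)\}^{-1/2}m^{-1/4}$&$n^{-1/2}m^{-1/4}$\\
III&$\lambda<0,\ \kappa<1/2$&$n^{-1/2}m^{-(1-\kappa)/2}\vee n^{-1/(4\kappa)}m^{-1/4}$&$n^{-1/2}m^{-1/4}$\\
IV&$\lambda=0$&$(nm)^{-1/2}$&$(nm)^{-1/4}$\\
V&$\lambda>0$&$(nm)^{-1/2}$&$m^{-1/4}$\\
\hline\hline
\end{tabular}
\end{table}

We prove three results. First, one estimator attains every rate in the table, with the drift, the initial variance and the noise law unknown. Second, its studentized error is asymptotically standard normal. Third, no estimator improves any entry. In regimes I--III, $n$ and $m$ may grow in any way. In regimes IV and V we require only $\log m=o(\sqrt n)$ and $\log m=o(n)$, respectively. The assumptions of Yuan et al.\ (2021) can hold only in regime I. To our knowledge, regimes II--V have not been treated for any GARCH-It\^o model.

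Several ingredients come from earlier work. The estimator combines pre-averaging (Jacod et al., 2009) with exact martingale estimating functions (Kessler and S{\o}rensen, 1999), and its block length follows the signal-to-noise ratio as the results of Gloter and Jacod (2001) suggest. The lower bound uses the path reparametrization that Roberts and Stramer (2001) introduced for simulation.

Section 2 describes the model and its regimes. Section 3 constructs the estimator and states the theorems, and Section 4 concludes. All proofs are in the Appendix.

\section{GQARCH-IT\^O MODEL}

\subsection{The model and its parameter space}

\begin{definition}[Yuan et al., 2021]
Let $B$ be a standard Brownian motion and $dX_t=\mu\,dt+\sigma_t\,dB_t$. Put $V_i=\sigma_i^2$, $V_0=v$ and $Z_{i,s}=X_{i-1+s}-X_{i-1}-\mu s$. The log price $X$ follows the GQARCH-It\^o model if, for $i\ge1$ and $0\le s\le1$,
\begin{equation}\label{model}
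\sigma^2_{i-1+s}=V_{i-1}+s\{\omega+(\gamma-1)V_{i-1}\}+\alpha Z_{i,s}+\beta Z_{i,s}^2 .
\end{equation}
\end{definition}

We estimate $\eta=(\omega,\beta,\gamma,\alpha,\mu,v)$. With $\nu=\alpha^2/(4\beta)$, the parameter space is
\[
\mathcal H=\{\eta:\ \beta>0,\ 0<\gamma<1,\ \omega>(2-\gamma)\nu,\ v>\nu\}.
\]
The last two inequalities keep the variance away from zero. Indeed, $V_i\ge\omega-\nu+\gamma V_{i-1}$ gives $V_i\ge v_*:=\min\{v,(\omega-\nu)/(1-\gamma)\}>\nu$, and then $\sigma_t^2\ge v_*-\nu$. For the GARCH-It\^o model, where $\alpha=0$, they read $\omega,v>0$.

\subsection{Five regimes}

For $\vartheta\in\mathbb R^4$ let $w_\vartheta(s,z)=\vartheta_1+\vartheta_2s+\vartheta_3z+\vartheta_4z^2$, and consider
\begin{equation}\label{zeta}
d\zeta_s=w_\vartheta(s,\zeta_s)^{1/2}dB_s,\qquad\zeta_0=0,\quad 0\le s\le1 .
\end{equation}
Given $V_{i-1}=V$, the process $Z_{i,s}/\sqrt V$ solves \eqref{zeta} with
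\[
\vartheta(V)=(1,\ \gamma-1+\omega/V,\ \alpha/\sqrt V,\ \beta),
\]
and $V_i/V=w_{\vartheta(V)}(1,\zeta_1)\ge\gamma$. Thus $(V_i)$ is a Markov chain. Let $A=\gamma+\beta\zeta_1^2$ be the growth factor for $\vartheta(\infty)$, and put
\[
\lambda=E\log A,\qquad\Lambda(q)=EA^q .
\]
The variable $A$ is unbounded and has all moments, by Lemma 2 below. If $\lambda<0$, convexity therefore gives a unique $\kappa>0$ with $\Lambda(\kappa)=1$. The condition $\lambda<0$ is the analogue of the strict stationarity condition of Nelson (1990), and $\kappa$ is the usual tail exponent of a random recursion (Goldie, 1991).

It\^o's formula gives $EA=\gamma+e^\beta-1+(\gamma-1)(e^\beta-1-\beta)/\beta$. For any fixed $\beta\in(0,1)$ this is less than one for small $\gamma$, whereas $\lambda>0$ for $\gamma$ near one. By continuity, all five regimes occur as $\gamma$ varies.

\subsection{Information sums for the GQARCH-It\^o model}

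A day that opens with variance $V$ will be seen to be worth
\[
N(V)=\min(m,\sqrt{mV})
\]
noise-free returns. The relative sensitivity of \eqref{model} is of order $1$ for $\beta$ and $\gamma$, of order $V^{-1/2}$ for $\alpha$, and of order $V^{-1}$ for $\omega$. This leads to the sums
\[
S_k=\sum_{i=0}^{n-1}N(V_i)V_i^{-k},\qquad k=0,1,2 .
\]
We write $S\asymp_pI$ if both $S/I$ and $I/S$ are $O_p(1)$.

\begin{proposition}
Let $\eta\in\mathcal H$ and $n,m\to\infty$, with $\log m=o(\sqrt n)$ in regime IV and $\log m=o(n)$ in regime V. Then $S_0\asymp_pI_0$, $S_1\asymp_pI_1$ and $S_2\asymp_pI_1$.
\end{proposition}

\section{PARAMETER ESTIMATION FOR GQARCH-IT\^O MODEL}

\subsection{Estimation with volatility-adapted blocks}

As in Yuan et al.\ (2021), we observe the daily prices $X_0,\dots,X_n$ and noisy intraday prices $Y_t=X_t+\epsilon_t$. On day $i$ we keep one sampling time $i-1+s_j$ with $s_j\in((j-1)/m,j/m]$ for each $j\le m$, and put $y_j=Y_{i-1+s_j}-X_{i-1}$.

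\emph{Blocks.} Given an integer $\ell_i\ge20$, cut the indices into $K_i=\lfloor m/(6\ell_i)\rfloor$ consecutive blocks of $6\ell_i$ indices. A block lasts $h_i=6\ell_i/m$. Divide it into three equal consecutive cells. For a parity $\iota\in\{0,1\}$, let $\bar y_c$ and $\bar s_c$ be the means of $y_j$ and $s_j$ over the indices of that parity in cell $c$, and set
\[
\xi_\iota=\frac{h_i}3\left(\frac{\bar y_3-\bar y_2}{\bar s_3-\bar s_2}-\frac{\bar y_2-\bar y_1}{\bar s_2-\bar s_1}\right).
\]
Define $g_\iota(s)$ by the same formula with $1\{s_j\ge s\}$ in place of $y_j$. The price then contributes $\int g_\iota\,dX$ to $\xi_\iota$. For block $k$, with $\ave$ denoting the average over its odd indices $j$, put
\begin{align*}
Q_{ik}&=\frac{\xi_0\xi_1}{\int g_0g_1\,ds},\qquad
\chi_{ik}(\beta)=\frac{\int g_0g_1e^{\beta s}ds}{\int g_0g_1\,ds\cdot\ave e^{\beta s_j}}-1,\\
\phi_{ik}&=\ave\left(1,\ s_j,\ y_j,\ y_jy_{j+1},\ \tfrac12(s_jy_{j+1}+s_{j+1}y_j),\ s_js_{j+1}\right)^T.
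\end{align*}
No error is multiplied by itself, so the noise variance is never needed.

Let $V_i(\eta)$ be computed from the daily prices by \eqref{model} with $s=1$, starting at $V_0(\eta)=v$. Put $\varpi_i(\eta)=\omega+(\gamma-1)V_{i-1}(\eta)$ and
\begin{align*}
\bb_i(\eta)&=\left(V_{i-1}(\eta),\ \varpi_i(\eta)-\alpha\mu,\ \alpha,\ \beta,\ -2\beta\mu,\ \beta\mu^2\right)^T,\\
M_{ik}(\eta)&=\bb_i(\eta)^T\phi_{ik}+\chi_{ik}(\beta)\{\bb_i(\eta)^T\phi_{ik}+\varpi_i(\eta)/\beta\}.
\end{align*}
At the true value $\eta_0$, the residuals $Q_{ik}-M_{ik}(\eta_0)$ are exact martingale differences. This is why $n$ may be arbitrarily large relative to $m$.

\emph{Pilot.} On each of days 1 and 2, take $\ell_i=\lceil\sqrt m\rceil$ and regress $Q_{ik}$ on $\phi_{i,k-1}$, $2\le k\le K_i$, by least squares. Call the two coefficient vectors $b$ and $b'$, and define $\tilde\eta$ by
\begin{gather*}
\tilde v=b_1,\qquad\tilde\alpha=b_3,\qquad\tilde\beta=b_4,\qquad\tilde\mu=-b_5/(2b_4),\\
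\tilde\gamma=1+(b_2'-b_2)/(b_1'-b_1),\qquad\tilde\omega=b_2+\tilde\alpha\tilde\mu-(\tilde\gamma-1)\tilde v .
\end{gather*}
If this does not define a point of $\mathcal H$, use a fixed point of $\mathcal H$.

\emph{Final estimator.} For $i\ge3$ let $\tilde V_{i-1}=V_{i-1}(\tilde\eta)$ and
\[
\ell_i=\max\left\{20,\Big\lceil\sqrt{m/(1+\tilde V_{i-1})}\Big\rceil\right\},\quad
\tilde x_{ik}=\frac{\nabla\bb_i(\tilde\eta)^T\phi_{i,k-1}}{\tilde V_{i-1}},\quad
r_{ik}(\eta)=\frac{Q_{ik}-M_{ik}(\eta)}{\tilde V_{i-1}},
\]
where $\nabla$ denotes the Jacobian. Write $\sum_{i,k}$ for the sum over $3\le i\le n$ and $2\le k\le K_i$. The estimator $\hat\eta$ is the solution of
\begin{equation}\label{ee}
\Psi(\eta):=\sum_{i,k}\tilde x_{ik}r_{ik}(\eta)=0,\qquad \eta\in\mathcal H,\quad|\eta-\tilde\eta|\le m^{-1/8}.
\end{equation}
If there is not exactly one solution, set $\hat\eta=\tilde\eta$. The covariance estimator is
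\[
\hat\Sigma=\hat G^{-1}\hat\Omega\hat G^{-1},\qquad
\hat G=\sum_{i,k}\tilde x_{ik}\tilde x_{ik}^T,\qquad
\hat\Omega=\sum_{i,k}\tilde x_{ik}\tilde x_{ik}^Tr_{ik}(\hat\eta)^2 .
\]

\subsection{Asymptotic theory of the estimator}

Let $D=\operatorname{diag}(D_1,\dots,D_6)=\operatorname{diag}(I_1,I_0,I_0,I_1,I_1,\sqrt m)^{1/2}$, with $I_0,I_1$ taken from Table 1 at $\eta_0$. Positive constants $c,C$ may vary between occurrences and do not depend on $n,m,i,k$.

\begin{assumption}
(a) $\eta_0\in\mathcal H$.

(b) The sampling times are deterministic. There are at most $Cm$ per day, and at least one in each interval $((j-1)/m,j/m]$, $1\le j\le nm$.

(c) The errors are mutually independent, independent of $B$, and centred, with $E\epsilon_t^4\le C$.

(d) $n,m\to\infty$. In regime IV, $\log m=o(\sqrt n)$. In regime V, $\log m=o(n)$.
\end{assumption}

Condition (b) covers the irregular design of Yuan et al.\ (2021) after $m$ is multiplied by a constant. Condition (c) takes the place of their high-level conditions on realized volatility. The first theorem gives the rates of convergence.

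\begin{theorem}
Let Assumption 1 hold.

(a) With probability tending to one, \eqref{ee} has exactly one solution.

(b) $D(\hat\eta-\eta_0)=O_p(1)$. In particular,
\[
|\hat\beta-\beta_0|+|\hat\gamma-\gamma_0|=O_p(I_0^{-1/2}),\qquad
|\hat\omega-\omega_0|+|\hat\alpha-\alpha_0|+|\hat\mu-\mu_0|=O_p(I_1^{-1/2}).
\]
\end{theorem}

Yuan et al.\ (2021) assume that the prediction errors of daily integrated volatility are uniformly integrable. The error on day $i$ is $V_{i-1}$ times the centred version of $\int_0^1w_\vartheta(s,\zeta_s)ds$, whose mean absolute value is bounded below by compactness. Their assumption thus implies $\sup_iEV_i<\infty$, so $S_0=O_p(n\sqrt m)$. By Proposition 1 with $m=n$, this is possible only in regime I. There Theorem 1 replaces the sum $n^{-1/2}+m^{-1/4}$ by the product. The next theorem permits inference in all regimes.

\begin{theorem}
Let Assumption 1 hold, and let $\hat L$ be the lower Cholesky factor of $\hat\Sigma$. Then
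\[
\hat L^{-1}(\hat\eta-\eta_0)\xrightarrow{d}N(0,\mathrm{Id}_6).
\]
\end{theorem}

The proof applies to any ordering of the coordinates. Hence $t$-ratios and Wald statistics for subvectors have their usual limits. For example, $\alpha=0$ can be tested without knowing whether the volatility is stationary. The last theorem shows that the rates are locally minimax.

\begin{theorem}
Let Assumption 1 hold.

(a) Suppose that the errors have a common positive $C^1$ density $f$ with $\int f'^2/f<\infty$, for example a Gaussian density. For every $j\le4$ and $\varepsilon>0$ there is $c>0$ such that
\[
\liminf\ \inf_T\ \max_{\eta\in\{\eta_0,\eta'\}}P_\eta\left(D_j|T-\eta_j|\ge c\right)\ge\tfrac12-\varepsilon .
\]
Here $\eta'$ is $\eta_0$ with $2c/D_j$ added to coordinate $j$, and $T$ ranges over all estimators based on all the data.

(b) Theorems 1 and 2 remain valid, with the same $D$, if the true value is $\eta_0+D^{-1}u$, where $u=u_{n,m}$ is any bounded sequence with $u_5=u_6=0$.
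\end{theorem}

The lower bound holds even when the other five coordinates and the noise law are known. In an explosive model, additional days therefore cannot improve the order of accuracy for the asymmetry coefficient.

\section{CONCLUSION}

We have found the locally minimax rates for the four GQARCH-It\^o parameters in stable, heavy-tailed, critical and explosive models. One procedure attains them and gives valid normal inference in each case.

The optimality concerns rates, and we do not claim that the asymptotic variance is the smallest possible. The estimator also relies on the intraday equation \eqref{model}, whereas the quasi-likelihood uses only the daily recursion that it implies. Sharp constants, price jumps and robustness to intraday misspecification are natural directions for further work.

\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bollerslev T. 1986. Generalized autoregressive conditional heteroskedasticity. \emph{Journal of Econometrics} 31: 307--327.

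Francq C, Zako\"ian JM. 2012. Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. \emph{Econometrica} 80: 821--861.

Francq C, Zako\"ian JM. 2013. Inference in nonstationary asymmetric GARCH models. \emph{Annals of Statistics} 41: 1970--1998.

Gloter A, Jacod J. 2001. Diffusions with measurement errors, I and II. \emph{ESAIM: Probability and Statistics} 5: 225--242, 243--260.

Goldie CM. 1991. Implicit renewal theory and tails of solutions of random equations. \emph{Annals of Applied Probability} 1: 126--166.

Jacod J, Li Y, Mykland PA, Podolskij M, Vetter M. 2009. Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Processes and their Applications} 119: 2249--2276.

Jensen ST, Rahbek A. 2004. Asymptotic inference for nonstationary GARCH. \emph{Econometric Theory} 20: 1203--1226.

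Kessler M, S{\o}rensen M. 1999. Estimating equations based on eigenfunctions for a discretely observed diffusion process. \emph{Bernoulli} 5: 299--314.

Kim D, Shin M, Wang Y. 2022. Overnight GARCH-It\^o volatility models. arXiv:2102.13467.

Kim D, Wang Y. 2016. Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. \emph{Journal of Econometrics} 194: 220--230.

Lenglart E. 1977. Relation de domination entre deux processus. \emph{Annales de l'Institut Henri Poincar\'e B} 13: 171--179.

Nakakita SH, Uchida M. 2018. Inference for ergodic diffusions plus noise. arXiv:1805.11414.

Nelson DB. 1990. Stationarity and persistence in the GARCH(1,1) model. \emph{Econometric Theory} 6: 318--334.

Roberts GO, Stramer O. 2001. On inference for partially observed nonlinear diffusion models using the Metropolis--Hastings algorithm. \emph{Biometrika} 88: 603--621.

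Sentana E. 1995. Quadratic ARCH models. \emph{Review of Economic Studies} 62: 639--661.

Song X. 2026. Network realized GARCH-It\^o models: volatility spillovers with high-frequency identification. arXiv:2609.29515.

Song X, Kim D, Yuan H, Cui X, Lu Z, Zhou Y, Wang Y. 2021. Volatility analysis with realized GARCH-It\^o models. \emph{Journal of Econometrics} 222: 393--410.

von Bahr B, Esseen CG. 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics} 36: 299--303.

Yuan H, Zhou Y, Xu L, Sun Y, Cui X. 2021. A new volatility model: GQARCH-It\^o model. arXiv:2101.05644.\par}

\section*{APPENDIX}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $\F_t$ be generated by $B$ and the errors up to time $t$.

\subsection*{A1. Proof of Proposition 1}

We need two lemmas. The first is a form of the inequality of Lenglart (1977).

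\begin{lemma}
Let $f_i,b_i\ge0$ be $\F_i$-measurable, with $f_0$ non-random. If $a_i\ge0$ and $E[f_{i+1}+a_i\mid\F_i]\le f_i+b_i$, then
\[
P\Big(\sum_{i<n}a_i\ge y,\ \sum_{i<n}b_i\le z\Big)\le\frac{f_0+z}y .
\]
If instead $a_i$ is $\F_{i+1}$-measurable, $E[a_i\mid\F_i]=0$ and $E[a_i^2\mid\F_i]\le b_i$, then $P(|\sum_{i<n}a_i|\ge y,\ \sum_{i<n}b_i\le z)\le z/y^2$.
\end{lemma}

\begin{proof}
Let $\tau=n\wedge\min\{i:b_0+\dots+b_i>z\}$. Then $\{i<\tau\}\in\F_i$ and $\sum_{i<\tau}b_i\le z$. Multiplying the first hypothesis by $1\{i<\tau\}$ and summing gives $E\sum_{i<\tau}a_i\le f_0+z$. In the second case $E(\sum_{i<\tau}a_i)^2\le z$. Apply Markov's inequality.
\end{proof}

Let $\mathcal U$ be the open convex set of $\vartheta$ such that $\vartheta_4>0$ and $w_\vartheta>0$ on $[0,1]\times\mathbb R$. The points $\vartheta(V)$, $v_*\le V\le\infty$, form a compact subset of $\mathcal U$.

\begin{lemma}
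The following hold uniformly on compact subsets of $\mathcal U$.

(a) In every $L_p$, $\sup_s|\zeta_s|$ is bounded, and $\zeta_s$ is $1/2$-H\"older in $s$ and Lipschitz in $\vartheta$.

(b) $\zeta_s=\Phi_\vartheta(s,U_s)$, where $dU_s=a_\vartheta(s,U_s)ds+dB_s$, the drift $a_\vartheta$ is bounded, and $\partial_u\Phi_\vartheta=w_\vartheta(s,\Phi_\vartheta)^{1/2}\ge c$.

(c) $\sup_yP(|w_\vartheta(1,\zeta_1)-y|\le\varepsilon)\le C\varepsilon^{1/4}$, and $P(w_\vartheta(1,\zeta_1)>y)\ge c_y>0$ for each $y$.
\end{lemma}

\begin{proof}
We have $|\partial_z\sqrt w|\le C$ and $|\partial_\vartheta\sqrt w|\le C(1+|z|)$. The Burkholder and Gronwall inequalities give (a). For (b), put $\beta=\vartheta_4$ and $q_s=\min_zw_\vartheta(s,z)$, which is affine with slope $\vartheta_2$. It\^o's formula verifies the claim with
\begin{equation}\label{lamp}
\Phi_\vartheta=\sqrt{q_s/\beta}\,\sinh(\sqrt\beta u)-\frac{\vartheta_3}{2\beta},\qquad
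a_\vartheta=-\frac{\beta+\vartheta_2/q_s}{2\sqrt\beta}\tanh(\sqrt\beta u).
\end{equation}
By (b), Girsanov's theorem and the Cauchy--Schwarz inequality, $P(\zeta_1\in E)\le C\,\mathrm{Leb}(E)^{1/2}$. The set $\{z:|w_\vartheta(1,z)-y|\le\varepsilon\}$ has measure at most $C\sqrt\varepsilon$. This proves the first part of (c). The second follows from $U_1\ge B_1-C$.
\end{proof}

\begin{proof}[Proof of Proposition 1]
Put $\LL f(V)=E[f(V_{i+1})\mid V_i=V]-f(V)$ and $T(b)=\#\{i<n:V_i\le b\}$. Let $A_{i+1}$ be the copy of $A$ driven by the Brownian increments of day $i+1$. These copies are independent. Both $A_{i+1}$ and $V_{i+1}/V_i$ are at least $\gamma$. By Lemma 2(a), they differ by $O(V_i^{-1/2})$ in every conditional $L_p$. Hence
\begin{equation}\label{drift}
|\LL V^q-\{\Lambda(q)-1\}V^q|\le C|q|V^{q-1/2},\qquad|q|\le1 .
\end{equation}
Suppose that $g$ is continuous, tends to infinity, and satisfies $\LL g\ge0$ on $(b,\infty)$. Jensen's inequality and Lemma 2(c) show that
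\begin{equation}\label{sub}
F=\big(g-\max\nolimits_{[v_*,b]}g_+\big)_+\quad\text{satisfies}\quad\LL F\ge c_b1\{V\le b\}.
\end{equation}
For $m\ge b$ we also have
\begin{equation}\label{sand}
c_b\sqrt m\,T(b)\le S_2\le CS_1\le C\sqrt m\sum_{i<n}V_i^{-1/2},\qquad m\{n-T(m)\}\le S_0\le nm .
\end{equation}

\emph{Regimes I--III.} Take $q=1/2$ in regime I and $q=\kappa/2$ otherwise. Then $\Lambda(q)<1$, so $\LL V^q\le C-cV^q$ and $\sup_iEV_i^q<\infty$. Consequently
\begin{equation}\label{occ}
P(T(b)<n/2)\le Cb^{-q}.
\end{equation}
By \eqref{sand}, $S_1$ and $S_2$ are of exact order $n\sqrt m$. In regime I so is $S_0$, because $cn\sqrt m\le S_0\le\sqrt m\sum_{i<n} V_i^{1/2}$.

Now let $\kappa\le1/2$, so that $|\LL V^\kappa|\le C$. Put
\[
J(x)=\int_1^xu^{-1/2-\kappa}du,\qquad x_*=m\wedge n^{1/\kappa}.
\]
Since $I_0\asymp n\sqrt mJ(x_*)$, we must show that $\sum_{i<n}(V_i\wedge m)^{1/2}\asymp_pnJ(x_*)$.

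For the upper bound let $f=\min(V^\kappa,x^qV^q)$ with $x$ large. Bound $f(V_{i+1})$ by the first term when $V_i\le x$, and by the second when $V_i>x$. This gives $\LL f\le C-cx^\kappa1\{V>x\}$. Summing,
\[
\sum_{i<n}P(V_i>x)\le Cnx^{-\kappa},
\]
and after enlarging $C$ this holds for all $x\ge1$. Thus $\max_{i<n}V_i\le Ln^{1/\kappa}$ with probability at least $1-CL^{-\kappa}$. On that event $V_i\wedge m\le V_i\wedge Lx_*$, for $L\ge1$. Integrating the tail bound gives $E\sum_{i<n}(V_i\wedge Lx_*)^{1/2}\le C_LnJ(x_*)$, as required.

For the lower bound apply \eqref{sub} to $g=V^\kappa-V^q$ with any large $b$. Then $0\le F\le V^\kappa$. For $u\ge b$ put $F_u=F\wedge u^\kappa$. We have $0\le F-F_u\le u^{\kappa-1}V$, $E[V_{i+1}\mid V_i]\le CV_i$ and $\LL F_u\ge-u^\kappa$. Therefore
\[
\LL F_u\ge c_b1\{V\le b\}-Cu^\kappa\min(1,V/u).
\]
Let $x=\delta x_*$ with $\delta<1$, and $f=\int_b^x(u^\kappa-F_u)u^{-1/2-\kappa}du$. Then $0\le f\le2\sqrt x$ and
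\[
\LL f\le C(V\wedge m)^{1/2}-c_b\{J(x)-J(b)\}1\{V\le b\}.
\]
For large $n,m$ we have $J(x)-J(b)\ge cx^{1/2-\kappa}$ and $J(x)-J(b)\ge c_{\delta}J(x_*)$. Lemma 1 yields
\[
P\Big(T(b)\ge\frac n2,\ \sum_{i<n}(V_i\wedge m)^{1/2}\le\varepsilon nJ(x_*)\Big)
\le C_b\frac{x^\kappa}n+C_{b,\delta}\,\varepsilon\le C_b\delta^\kappa+C_{b,\delta}\,\varepsilon .
\]
Use \eqref{occ}, and choose first $b$, then $\delta$, then $\varepsilon$.

\emph{Regime IV.} Here $\Lambda'(0)=0$ and $\Lambda''>0$. By \eqref{drift},
\begin{equation}\label{crit}
\LL V^{-q}\ge cq^2V^{-q}-CqV^{-1/2},\qquad0<q\le1 .
\end{equation}
In particular, for large $b$,
\begin{equation}\label{crit2}
\LL V^{-1/4}\ge cV^{-1/4}-C1\{V\le b\}.
\end{equation}
The comparison with $A_{i+1}$ gives $|\LL\log V|\le CV^{-1/2}$, and hence $\LL\log^2V\le C$. Apply \eqref{sub} to $g=\log V+V^{-1/4}$. It follows that $ET(b)\le CEF(V_n)\le C\sqrt n$. Summing \eqref{crit2} now gives $\sum_{i<n}EV_i^{-1/4}\le C\sqrt n$, so $S_1=O_p(\sqrt{nm})$.

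Next put $a_i=|\log(V_{i+1}/V_i)-\log A_{i+1}|$. Since $V_k\ge v_*$ for all $k$,
\[
\sum_{i<n}a_i\ge\log(v_*/v)-\min_{k\le n}\sum_{i=1}^k\log A_i .
\]
By Donsker's theorem, the right side divided by $\sqrt n$ has an almost surely positive weak limit. Also $E[a_i\mid\F_i]\le CV_i^{-1/4}$. Lemma 1, with \eqref{crit2} and $f_i=C(v_*^{-1/4}-V_i^{-1/4})$, gives
\[
P\Big(\sum_{i<n}a_i\ge\delta\sqrt n,\ T(b)\le\varepsilon\sqrt n\Big)\le C(n^{-1/2}+\varepsilon)/\delta .
\]
Thus $\sqrt n/T(b)=O_p(1)$, and \eqref{sand} settles $S_1$ and $S_2$. Finally, sum \eqref{crit} with $q=1/\log m$. As $V^{-q}\ge e^{-1}$ for $V\le m$, we obtain $ET(m)\le C(\log^2m+\sqrt n\log m)=o(n)$. Hence $S_0/(nm)\to1$ in probability.

\emph{Regime V.} Choose $q\in(0,1/2]$ with $\Lambda(-q)<1$, and put $f=(V\vee b)^{-q}$ with $b$ large. Then $\LL f\le-cf$, by \eqref{drift} for $V>b$ and by Lemma 2(c) for $V\le b$. So $EV_i^{-q}\le Ce^{-ci}$. This gives $S_1=O_p(\sqrt m)$ and $ET(m)\le C\log m=o(n)$. The first term of $S_2$ is at least $c\sqrt m$, and \eqref{sand} completes the proof.
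\end{proof}

\subsection*{A2. Proof of Theorem 1}

Let $\mathcal B=\{\eta:|\eta-\eta_0|\le2m^{-1/8}\}$, with $m$ large. On the $\F_2$-measurable event $|\tilde\eta-\eta_0|>m^{-1/8}$ we replace $\tilde\eta$ by $\eta_0$. We show below, using only days 1 and 2, that this event has vanishing probability. For a number $\bar\gamma\in(\gamma_0,1)$ put
\[
R_i=\sum_{l=0}^i\bar\gamma^{\,l}V_{i-l}/V_i\ge1 .
\]
When discussing day $i$ we write $V=V_{i-1}$, $R=R_{i-1}$, $\tilde V=\tilde V_{i-1}$, and
\begin{align*}
\cc_i(\eta)&=\operatorname{diag}(V^{-1},V^{-1},V^{-1/2},1,V^{-1/2},V^{-1})\,\bb_i(\eta),\\
d_i&=(V^{-1},\ 1,\ 1,\ V^{-1/2},\ V^{-1/2},\ \bar\gamma^{\,i}V^{-1})^T .
\end{align*}

\begin{lemma}
(a) On $\mathcal B$, $(CR)^{-1}\le V_{i-1}(\eta)/V\le CR$. If $f$ is $\varpi_i/V$ or a coordinate of $\cc_i$, then $|f|\le CR$ and $|\partial_jf|+|\partial_l\partial_jf|\le CRd_{ij}$ for all $j,l$.

(b) For every $p$ one can choose $\bar\gamma$ so that $\sum_{i<n}N(V_i)V_i^{-k}R_i^p=O_p(I_{k\wedge1})$ for $k=0,1,2$, and
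\[
\sum_{i=1}^nN(V_{i-1})|D^{-1}d_i|^2R_{i-1}^p=O_p(1).
\]
\end{lemma}

\begin{proof}
(a) With $z_i=Z_{i,1}+\mu_0-\mu$,
\[
V_i(\eta)=\gamma^iv+\sum_{l<i}\gamma^l(\omega+\alpha z_{i-l}+\beta z_{i-l}^2).
\]
Put $u_l=1+Z_{i-l,1}^2$ for $l<i$, and $u_i=1$. Since $\omega>\nu$, we have $V_i(\eta)\asymp\sum_l\gamma^lu_l$ and $u_l\le CV_{i-l}$. On $\mathcal B$, the function $\gamma^l$, its first two derivatives, and $(\gamma_0^2/\gamma)^l$ are at most $C\bar\gamma^{\,l}$. Also
\[
\sum_l\bar\gamma^{\,l}u_l\le CV_iR_i,\qquad\sum_l\bar\gamma^{\,l}u_l^{1/2}\le C(V_iR_i)^{1/2}.
\]
Termwise differentiation gives all the upper bounds. The lower bound follows from $(\sum\gamma_0^lu_l)^2\le\sum\gamma^lu_l\cdot\sum(\gamma_0^2/\gamma)^lu_l$.

(b) It suffices to treat large $p$. Put $\pi_i=\gamma_0V_i/V_{i+1}\le1$, so that $R_{i+1}=1+(\bar\gamma/\gamma_0)\pi_iR_i$. For $\rho(V)=N(V)V^{-k}$ or $\rho=1$, we have $\rho(V_{i+1})\le\gamma_0^{-2}\pi_i^{-1}\rho(V_i)$. By Lemma 2(c), $E[\pi_i^{p-1}\mid\F_i]\to0$ uniformly as $p\to\infty$. Choose $p$ so that it is at most $\gamma_0^2/9$, and then $\bar\gamma$ so that $(\bar\gamma/\gamma_0)^p<2$. Since $(1+x)^p\le C_p+2x^p$,
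\[
E[\rho(V_{i+1})R_{i+1}^p\mid\F_i]\le\tfrac12\rho(V_i)R_i^p+C\rho(V_i).
\]
Lemma 1 and Proposition 1 give the first claim, because $\rho(V_0)\le C\sqrt m\le C(I_0\wedge I_1)$. This handles five coordinates of $d_i$. For the sixth, use $N(V)V^{-2}\le C\sqrt m$ and the bound $\sup_iER_i^p<\infty$, obtained by taking $\rho=1$.
\end{proof}

From now on $\|\cdot\|_q$ is the $L_q$ norm conditional on $\F_{i-1}$, and $x\lesssim y$ means $x\le CR^py$. Only finitely many exponents $p$ occur, and they do not depend on $\bar\gamma$. We choose $\bar\gamma$ for the largest one. Lemma 3(a) and the definition of $\ell_i$ give
\begin{equation}\label{size}
h_i\le Cm^{-1/2},\qquad(V\ell_i)^{-1}\le CRh_i,\qquad cR^{-1/2}\le K_i/N(V)\le CR^{1/2},
\end{equation}
the last for $i\ge3$. Lemmas 1 and 3(b) therefore give the following summation rule, for deterministic $\varepsilon_m>0$.

\begin{quote}
(S) If $\|a_{ik}\|_1\lesssim\varepsilon_m|D^{-1}d_i|^2$, then $\sum_{i,k}|a_{ik}|=O_p(\varepsilon_m)$. If the $a_{ik}$ are martingale differences along the blocks and $\|a_{ik}\|_2\lesssim\varepsilon_m|D^{-1}d_i|$, then $\sum_{i,k}a_{ik}=O_p(\varepsilon_m)$.
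\end{quote}

Let $t=(k-1)h_i$ be the start of block $k$, and $\F_{i,k}=\F_{i-1+t}$. Let $\phi_{ik}^\circ$ be $\phi_{ik}$ computed from $y_j/\sqrt V$. Put $\zeta_s=Z_{i,s}/\sqrt V$, and let $\psi_i(s)$ be $(1,s,z,z^2,sz,s^2)^T$ at $z=\zeta_s+\mu_0s/\sqrt V$. Then
\[
\bb_i^T\phi_{ik}/V=\cc_i^T\phi_{ik}^\circ,\qquad\cc_i(\eta_0)^T\psi_i(s)=\sigma^2_{i-1+s}/V .
\]
Define
\[
e_{ik}=\{Q_{ik}-M_{ik}(\eta_0)\}/V,\qquad x_{ik}=\nabla\cc_i(\eta_0)^T\psi_i(t).
\]
By Lemmas 2(a) and 3(a), $\|x_{ik,j}\|_q\lesssim d_{ij}$ for every $q$. Let $\varsigma_i$ be the smallest eigenvalue of $h_i\sum_{k=2}^{K_i}\psi_i(t)\psi_i(t)^T$.

\begin{lemma}
(a) For $i\ge1$, $E[e_{ik}\mid\F_{i,k}]=0$, $\|e_{ik}\|_4\lesssim1$, $|\chi_{ik}|+|\chi_{ik}'|\le Ch_i$ on $\mathcal B$, and
\[
\|\phi_{ik}^\circ-\psi_i(t)\|_4+\|\phi_{i,k-1}^\circ-\psi_i(t)\|_4\lesssim m^{-1/4}.
\]
(b) For $i\ge1$, $P(\varsigma_i<\varepsilon\mid\F_{i-1})\le\delta(\varepsilon)+Cm^{-1/4}/\varepsilon$, where $\delta(\varepsilon)$ is deterministic and tends to zero with $\varepsilon$.

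\noindent(c) For $i\ge3$, $|V/\tilde V-1|+\|\sup_{\mathcal B}|r_{ik}-e_{ik}|\|_4\lesssim m^{-1/8}$ and
\[
\|\tilde x_{ik,j}-x_{ik,j}\|_4+\big\|\sup\nolimits_{\mathcal B}|\partial_jr_{ik}+x_{ik,j}|\big\|_4\lesssim m^{-1/8}d_{ij}.
\]
\end{lemma}

\begin{proof}
(a) Write $h=h_i$ and $\ell=\ell_i$. The formula for $\xi_\iota$ annihilates affine functions of time. Hence $g_\iota$ vanishes outside the block, $\int g_\iota\,ds=0$, and
\[
\xi_\iota/\sqrt V=\int g_\iota\,d\zeta+\bar\epsilon_\iota .
\]
Given $\F_{i,k}$, the noise terms $\bar\epsilon_0,\bar\epsilon_1$ are centred and independent of each other and of the path. By Rosenthal's inequality and \eqref{size}, their $L_4$ norms are at most $C(V\ell)^{-1/2}\le C(Rh)^{1/2}$.

Let $g$ be piecewise linear with values $0,-1,1,0$ at the cell boundaries. In each cell, the distribution function of the times of one parity is within $1/\ell$ of the uniform one. Each factor $h/\{3(\bar s_{c+1}-\bar s_c)\}$ is within $1/\ell$ of one. So $|g_\iota-g|\le3/\ell$, and
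\[
\int g_0g_1\,ds\ge h(1/3-3/\ell-9/\ell^2)\ge h/7 .
\]
This gives $\|Q_{ik}/V\|_4\lesssim1$. After cancelling $e^{\beta t}$, it also gives the bounds on $\chi_{ik}$ and $\chi_{ik}'$.

Without noise, $\phi_{ik}^\circ$ and $\phi_{i,k-1}^\circ$ differ from $\psi_i(t)$ by $O(h^{1/2})$ in $L_4$, by Lemma 2(a). Given the path, the noise adds an average of $3\ell$ independent centred terms, each with $L_4$ norm at most $C(1+\sup|\zeta|)V^{-1/2}$. Now \eqref{size} gives the displayed bound, and $\|e_{ik}\|_4\lesssim1$ follows.

It remains to compute the mean. At the true value, It\^o's formula shows that $e^{-\beta s}(\sigma^2_{i-1+s}+\varpi_i/\beta)$ is a martingale in $s$. Call its value at $t$ by the name $H$. By the It\^o isometry,
\[
E[Q_{ik}\mid\F_{i,k}]+\varpi_i/\beta=H\int g_0g_1e^{\beta s}ds\Big/\!\int g_0g_1\,ds .
\]
Also $\bb_i^T\phi_{ik}=\ave(V+\varpi_is_j+\alpha z_j+\beta z_jz_{j+1})$ with $z_j=y_j-\mu s_j$. The product $z_jz_{j+1}$ has the same conditional mean as $Z_{i,s_j}^2$. Hence
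\[
E[\bb_i^T\phi_{ik}\mid\F_{i,k}]+\varpi_i/\beta=H\ave e^{\beta s_j}.
\]
The definitions of $\chi_{ik}$ and $M_{ik}$ now give $E[e_{ik}\mid\F_{i,k}]=0$.

(b) The Riemann sum differs from $\int_0^1\psi_i\psi_i^Tds$ by $O(m^{-1/4})$ in $L_1$. We claim that this integral is almost surely positive definite. Outside a single null set, every polynomial $p(s,\zeta_s)$ of degree at most two has dyadic quadratic variation $\int(\partial_zp)^2w\,ds$, by bilinearity. If $p$ vanishes along the path, so does the affine function $\partial_zp$. Since $\zeta$ is not affine in $s$, this forces $\partial_zp\equiv0$ and then $p\equiv0$. This proves the claim. The integral is $L_1$-continuous in $(\vartheta,\mu_0/\sqrt V)$, which ranges over a compact set. So its smallest eigenvalue is bounded away from zero in probability, uniformly. Markov's inequality completes the argument.

(c) We have $\tilde x_{ik}=(V/\tilde V)\nabla\cc_i(\tilde\eta)^T\phi_{i,k-1}^\circ$ and
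\[
r_{ik}=(V/\tilde V)\big\{Q_{ik}/V-(1+\chi_{ik})\cc_i^T\phi_{ik}^\circ-\chi_{ik}\varpi_i/(\beta V)\big\}.
\]
By Lemma 3(a), over $\mathcal B$ the vector $\cc_i$ varies by at most $CRm^{-1/8}$, and $\partial_j\cc_i$ by at most $CRm^{-1/8}d_{ij}$. Likewise $|V/\tilde V-1|\le CR^2m^{-1/8}$. Insert these bounds and those of (a). The derivative $\chi_{ik}'$ occurs only for the coordinate $\beta$, for which $d_{ij}=1$.
\end{proof}

\begin{lemma}
The matrix $G=D^{-1}\sum_{i,k}x_{ik}x_{ik}^TD^{-1}$ satisfies $G=O_p(1)$ and $G^{-1}=O_p(1)$.
\end{lemma}

\begin{proof}
The first claim follows from (S). For $u=(u_\omega,u_\beta,u_\gamma,u_\alpha,u_\mu,u_v)^T$ put $q(u)=\sum_{i,k}(x_{ik}^Tu)^2$ and $y=\nabla V_{i-1}(\eta_0)u/V$. The first five coordinates of $\nabla\cc_i(\eta_0)u$ are
\[
y,\quad(\gamma_0-1)y+u_\gamma+\frac{u_\omega-\alpha_0u_\mu-\mu_0u_\alpha}V,\quad\frac{u_\alpha}{\sqrt V},\quad u_\beta,\quad-\frac{2(\beta_0u_\mu+\mu_0u_\beta)}{\sqrt V}.
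\]
By \eqref{size}, day $i$ therefore contributes to $q(u)$ at least
\begin{equation}\label{day}
c\,\varsigma_iR^{-1/2}N(V)\big\{y^2+(u_\gamma+u_\omega/V)^2+u_\beta^2+(u_\alpha^2+u_\mu^2)/V\big\}.
\end{equation}
Call $i\in\{2,\dots,n-2\}$ good if
\[
R_i\le1/\varepsilon,\qquad\varsigma_{i+1}\wedge\varsigma_{i+2}\ge\varepsilon,\qquad\varepsilon\le|V_{i+1}/V_i-1|\le1/\varepsilon .
\]
Note that $R_{i+1}\le CR_i$. For good $i$, the two values $V_i,V_{i+1}$ separate $u_\gamma$ from $u_\omega$. So days $i+1$ and $i+2$ together contribute at least
\[
c_\varepsilon N(V_i)\big\{u_\beta^2+u_\gamma^2+(u_\alpha^2+u_\mu^2)/V_i+u_\omega^2/V_i^2\big\}.
\]

Let $\rho(V)=N(V)V^{-k}$. Ratios of consecutive $V_i$ are tight in $(0,\infty)$, so $\sum_{i=2}^{n-2}\rho(V_i)\asymp_pS_k\asymp_pI_{k\wedge1}$. The terms with $R_i>1/\varepsilon$ sum to at most $\varepsilon\sum\rho(V_i)R_i=\varepsilon O_p(I_{k\wedge1})$. By Lemmas 2 and 4(b), the other two conditions fail with $\F_i$-conditional probability that is uniformly small when $m\to\infty$ and then $\varepsilon\to0$. By Lemma 1, the corresponding terms are negligible relative to $I_{k\wedge1}$ in the same limit. Thus, with probability arbitrarily close to one for a suitable $c$,
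\[
q(u)\ge c\{I_0(u_\beta^2+u_\gamma^2)+I_1(u_\omega^2+u_\alpha^2+u_\mu^2)\}\quad\text{for all }u .
\]
In the same sense, \eqref{day} for day 3 gives $q(u)\ge c\sqrt m\{\nabla V_2(\eta_0)u\}^2$. Since $\partial_vV_2=\gamma_0^2$, $\nabla V_2=O_p(1)$ and $I_0\wedge I_1\ge c\sqrt m$, this controls $\sqrt m\,u_v^2$ as well.
\end{proof}

\begin{proof}[Proof of Theorem 1]
On days 1 and 2, Lemma 4(a) gives $Q_{ik}/V=\cc_i(\eta_0)^T\phi_{i,k-1}^\circ+e_{ik}$, up to a remainder whose $L_4$ norm is $\lesssim m^{-1/4}$. The martingale average $h_i\sum_k\phi_{i,k-1}^\circ e_{ik}$ is $O_p(m^{-1/4})$. The normalized design matrix has an $O_p(1)$ inverse, by Lemma 4(a) and (b). So both regressions have error $O_p(m^{-1/4})$. By Lemma 2(c), $|V_1-V_0|^{-1}=O_p(1)$. Hence $\tilde\eta-\eta_0=O_p(m^{-1/4})$, which justifies the replacement made above.

Lemma 4(c) and (S) give
\begin{equation}\label{jac}
\sup_{\eta\in\mathcal B}|D^{-1}\nabla\Psi(\eta)D^{-1}+G|=o_p(1),\qquad D^{-1}\hat GD^{-1}=G+o_p(1).
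\end{equation}
We have $\Psi(\eta_0)=\sum_{i,k}(V/\tilde V)\tilde x_{ik}e_{ik}$, and both $(V/\tilde V)\tilde x_{ik}$ and $x_{ik}$ are $\F_{i,k}$-measurable. The martingale part of (S) gives
\[
D^{-1}\Psi(\eta_0)=\Xi+o_p(1),\qquad\Xi:=D^{-1}\sum_{i,k}x_{ik}e_{ik}=O_p(1).
\]
Consider the map $u\mapsto u+G^{-1}D^{-1}\Psi(\eta_0+D^{-1}u)$ on the convex set $D(\mathcal B-\eta_0)$. This set contains the ball of radius $cm^{1/8}$ about zero. By \eqref{jac} and Lemma 5, the map has Lipschitz constant $o_p(1)$ and moves zero by $O_p(1)$. With probability tending to one it has exactly one fixed point $\hat u$, and
\begin{equation}\label{lin}
\hat u=G^{-1}\Xi+o_p(1)=O_p(1).
\end{equation}
The point $\eta_0+D^{-1}\hat u$ is within $O_p(m^{-1/4})$ of $\tilde\eta$, and the ball in \eqref{ee} lies in $\mathcal B$. So this point is the unique solution $\hat\eta$, which proves (a) and (b).
\end{proof}

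\subsection*{A3. Proof of Theorem 2}

The matrix $G$ need not converge to a constant. We therefore condition on the prices at the block boundaries, after showing that they carry almost no information about $e_{ik}$.

\emph{Step 1: one block.} Let $\G_{ik}=\F_{i,k}\vee\sigma(\zeta_{t+h})$, $\bar e_{ik}=E[e_{ik}\mid\G_{ik}]$ and $w=w_{\vartheta(V)}(t,\zeta_t)$. With $U$ and $a$ from Lemma 2(b), put
\[
\xi_\iota^0=\sqrt w\int g_\iota\,dU+\bar\epsilon_\iota,\qquad e^0=\xi_0^0\xi_1^0\Big/\!\int g_0g_1\,ds-w .
\]
The difference
\[
\xi_\iota/\sqrt V-\xi_\iota^0=\int g_\iota\big\{w_{\vartheta(V)}(s,\zeta_s)^{1/2}-\sqrt w\big\}dB_s-\sqrt w\int g_\iota a\,ds
\]
involves no noise and is $O(h)$ in every $L_q$. With Lemma 4(a), this gives $\|e_{ik}-e^0\|_4\lesssim m^{-1/4}$.

Let $L=\exp(-\int_t^{t+h}a\,dB-\frac12\int_t^{t+h}a^2ds)$. As $a$ is bounded, $\|L-1\|_q\le C_q\sqrt h$. Under $dP^*=L\,dP$, the increments of $U$ on the block are Brownian, independently of $\F_{i,k}$ and of the noise. Since $\int g_\iota\,ds=0$, the pair $(\int g_\iota\,dU)_{\iota=0,1}$ is then independent of $U_{t+h}-U_t$. Therefore $E^*[e^0\mid\G_{ik}]=0$. Moreover $\tau_{ik}:=E^*[(e^0)^2\mid\G_{ik}]$ satisfies
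\[
c\le2w^2\le\tau_{ik}\le C(w+R)^2 .
\]
For the lower bound, average out the noise and use that the product of two centred jointly Gaussian variables has variance at least twice their squared covariance.

If $E^*[f\mid\G_{ik}]=0$, then $E[f\mid\G_{ik}]=E[(1-L)f\mid\G_{ik}]$. Apply this to $f=e^0$ and to $f=(e^0)^2-\tau_{ik}$. H\"older's inequality gives
\begin{equation}\label{orth}
\|\bar e_{ik}\|_3+\|\operatorname{Var}(e_{ik}\mid\G_{ik})-\tau_{ik}\|_{3/2}\lesssim m^{-1/4}.
\end{equation}

\emph{Step 2: conditional normality.} Put $z_{ik}=D^{-1}x_{ik}(e_{ik}-\bar e_{ik})$. The $x_{ik}\bar e_{ik}$ are martingale differences, so \eqref{orth} and (S) give $\Xi=\sum_{i,k}z_{ik}+o_p(1)$.

Let $\G$ be generated by $\F_2$ and by the values of $X$ at all integer times and block boundaries. Regard the unused end of a day as one more block. The position of a block, and the conditional law of its path and errors, depend on the past only through $\F_2$ and the earlier boundary values. Disintegrating each of these laws by its end value shows that the blocks are independent given $\G$. It also shows that the law of block $(i,k)$ given $\G$ is its law given $\G_{ik}$. The $x_{ik}$ and $G$ are $\G$-measurable. So, given $\G$, the $z_{ik}$ are independent and centred. By \eqref{orth} and (S),
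\[
\Omega:=\sum_{i,k}E[z_{ik}z_{ik}^T\mid\G]=D^{-1}\sum_{i,k}\tau_{ik}x_{ik}x_{ik}^TD^{-1}+o_p(1).
\]
Thus $\Omega=O_p(1)$ by (S), and $\Omega^{-1}=O_p(1)$ by Lemma 5. Since $\|z_{ik}\|_3\lesssim|D^{-1}d_i|$ and $|D^{-1}d_i|\le Cm^{-1/4}$, (S) also gives
\begin{equation}\label{lyap}
\sum_{i,k}E[|z_{ik}|^3\mid\G]=O_p(m^{-1/4}).
\end{equation}
Let $L_0$ be the lower Cholesky factor of $G^{-1}\Omega G^{-1}$. Given $\G$, the vector $L_0^{-1}G^{-1}\sum z_{ik}$ has identity covariance. Apply the Berry--Esseen bound conditionally to each fixed linear combination, and then bounded convergence. With \eqref{lin} and \eqref{lyap}, this yields
\[
L_0^{-1}D(\hat\eta-\eta_0)\xrightarrow{d}N(0,\mathrm{Id}_6).
\]

\emph{Step 3: studentization.} Lemma 4(c), \eqref{orth} and (S) show that
\[
\sum_{i,k}\sup_{\eta\in\mathcal B}|D^{-1}\tilde x_{ik}r_{ik}(\eta)-z_{ik}|^2=o_p(1).
\]
For independent centred variables, $E|\sum a_j|^{3/2}\le2\sum E|a_j|^{3/2}$ (von Bahr and Esseen, 1965). Used given $\G$, together with \eqref{lyap}, this gives $\sum z_{ik}z_{ik}^T=\Omega+o_p(1)$. Hence $D^{-1}\hat\Omega D^{-1}=\Omega+o_p(1)$. By \eqref{jac}, $D\hat\Sigma D=G^{-1}\Omega G^{-1}+o_p(1)$. The Cholesky factor of $D\hat\Sigma D$ is $D\hat L$, so $D\hat L=L_0+o_p(1)$. Since $L_0^{-1}=O_p(1)$, the theorem follows.\qed

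\subsection*{A4. Proof of Theorem 3}

The drift is the same under all laws compared here, so we subtract it and take $\mu=0$. Let $\mathsf H^2(P,P')=1-\int\sqrt{dP\,dP'}$. Fix $V\ge v_*$, and let $s_j$ now run over all the sampling times of one day. Let $P_\vartheta$ be the joint law of $\zeta_1$ and the variables $y_j=\sqrt V\zeta_{s_j}+\epsilon_j$ under \eqref{zeta}.

\begin{lemma}
For $\vartheta$ in a compact subset of $\mathcal U$ and any $\vartheta'\in\mathcal U$, the laws of $\zeta_1$ satisfy $\mathsf H^2\le C|\vartheta-\vartheta'|^2$. Under the noise condition of Theorem 3(a),
\[
\mathsf H^2(P_\vartheta,P_{\vartheta'})\le CN(V)|\vartheta-\vartheta'|^2 .
\]
\end{lemma}

\begin{proof}
As $\mathsf H^2\le1$ and $N(V)\ge c$, we may assume that the segment from $\vartheta$ to $\vartheta'$ lies in a fixed compact subset of $\mathcal U$. Revealing more data can only increase $\mathsf H$. Choose a grid $0=t_0<\dots<t_K=1$ with steps $\delta_k$, and let $\Pi$ denote linear interpolation on it. Reveal $z_k=\zeta_{t_k}$ and $W=U-\Pi U$.

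Let $F_\vartheta(s,\cdot)$ be the inverse of $\Phi_\vartheta(s,\cdot)$. Given $(z,W)$, let $U^\vartheta$ be $W$ plus the interpolation of the values $F_\vartheta(t_k,z_k)$, and let $\zeta_s^\vartheta=\Phi_\vartheta(s,U_s^\vartheta)$. Use Lebesgue measure for $z$ and $y$, and the law of independent Brownian bridges for $W$. By Girsanov's theorem, the density of $(z,W,y)$ is
\[
p_\vartheta=\prod_{k=1}^K\frac{\partial_zF_\vartheta(t_k,z_k)}{\sqrt{2\pi\delta_k}}e^{-(\Delta_kU^\vartheta)^2/(2\delta_k)}\cdot e^{\Gamma_\vartheta(U^\vartheta)}\cdot\prod_jf(y_j-\sqrt V\zeta_{s_j}^\vartheta).
\]
Here $\Delta_k$ is the increment over $[t_{k-1},t_k]$ and, with $\mathsf A(s,u)=\int_0^ua_\vartheta(s,u')du'$,
\[
\Gamma_\vartheta(U)=\mathsf A(1,U_1)-\mathsf A(0,U_0)-\int_0^1\big(\partial_s\mathsf A+\tfrac12\partial_ua_\vartheta+\tfrac12a_\vartheta^2\big)(s,U_s)\,ds .
\]
Let a dot denote differentiation in $\vartheta$ along a unit vector, and put $\varphi(s,u)=\dot F_\vartheta(s,\Phi_\vartheta(s,u))$. With $\varphi$ evaluated along the path, $\dot U^\vartheta=\Pi\varphi$ and $\dot\zeta^\vartheta=\partial_u\Phi_\vartheta\cdot(\Pi\varphi-\varphi)$. The score is
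\begin{equation}\label{score}
\sum_k\Big\{\partial_u\varphi(t_k,U_{t_k})-\frac{\Delta_kU\,\Delta_k\varphi}{\delta_k}\Big\}+\dot\Gamma-\sqrt V\sum_j\frac{f'}f(\epsilon_j)\,\dot\zeta_{s_j}^\vartheta ,
\end{equation}
where $\dot\Gamma$ is the total derivative of $\Gamma_\vartheta(U^\vartheta)$.

By \eqref{lamp}, the functions $\Phi,\varphi,\mathsf A$ and their derivatives are bounded by $Ce^{C|u|}$. Also $\sup|U|\le C+\sup|B|$. Hence $E\dot\Gamma^2\le C$. By Taylor's formula, the $k$th term of the first sum is
\[
\partial_u\varphi(t_{k-1},U_{t_{k-1}})\{1-(\Delta_kB)^2/\delta_k\}+O_{L_2}(\delta_k^{1/2}).
\]
The leading terms are martingale differences, and $\sum\delta_k^{1/2}\le\sqrt K$. So the first sum has second moment at most $CK$. Given the path, the terms of the last sum are independent and centred. Its second moment is at most $CV\sum_jE(\dot\zeta_{s_j}^\vartheta)^2$.

If $V\le m$, take the uniform grid with $K=\lceil\sqrt{mV}\rceil$. Then $E(\dot\zeta_s^\vartheta)^2\le C/K$, and \eqref{score} has second moment at most $C(K+mV/K)\le CN(V)$. If $V>m$, take the sampling times together with $0$ and $1$ as the grid. Then $\dot\zeta^\vartheta_{s_j}=0$, and the second moment is at most $Cm$. For $\zeta_1$ alone, take $K=1$ and omit the $y_j$. In each case, integrate the derivative of $\sqrt{p_\vartheta}$ along the segment and use the Cauchy--Schwarz inequality.
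\end{proof}

\begin{proof}[Proof of Theorem 3]
Let $\eta'=\eta_0+D^{-1}u$ with $u$ bounded and $u_5=u_6=0$. Then $\eta'\in\mathcal B$ for large $m$. Both $V=V_{i-1}(\eta_0)$ and $V_{i-1}(\eta')$ are functions of the past daily prices. Given the past data, day $i$ has the law $P_\vartheta$ of Lemma 6, where $\vartheta$ consists of the first four coordinates of $\cc_i(\eta_0)$ or of $\cc_i(\eta')$. Let $\mathsf H_i^2$ be the squared distance between these two conditional laws. Lemmas 3 and 6 give, under $P_{\eta_0}$,
\begin{equation}\label{hell}
\sum_{i=1}^n\mathsf H_i^2\le C|u|^2\sum_{i=1}^nN(V_{i-1})|D^{-1}d_i|^2R_{i-1}^2=|u|^2O_p(1).
\end{equation}

For $z>0$, let $P''$ use the kernel of $\eta'$ on day $i$ as long as $\sum_{l\le i}\mathsf H_l^2\le z$, and the kernel of $\eta_0$ afterwards. Adding a day lowers the affinity of $P_{\eta_0}$ and $P''$ by the integral of that day's conditional $\mathsf H^2$ against the geometric mean of the two past laws. Bounding the geometric mean by the arithmetic mean gives $\mathsf H^2(P_{\eta_0},P'')\le z$. Also $P''$ and $P_{\eta'}$ agree on $\{\sum\mathsf H_i^2\le z\}$. Hence
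\begin{equation}\label{tv}
\mathrm{TV}(P_{\eta_0},P_{\eta'})\le\sqrt{2z}+P_{\eta_0}\Big(\sum_i\mathsf H_i^2>z\Big).
\end{equation}

(a) Choose $z$ small and then $|u|=2c$ small. By \eqref{hell} and \eqref{tv}, the total variation distance is eventually at most $2\varepsilon$. The events $\{D_j|T-\eta_{0,j}|<c\}$ and $\{D_j|T-\eta_j'|<c\}$ are disjoint. So the two error probabilities sum to at least $1-2\varepsilon$.

(b) Apply \eqref{tv} to the daily prices alone. By Lemma 6, the factor $N(V)\ge c\sqrt m$ is then absent from \eqref{hell}. So the laws of the daily prices under $\eta_0$ and $\eta'$ merge in total variation. For $\rho(V)=N(V)V^{-k}$, Lemma 3(a) gives
\[
|\rho(V_i(\eta'))-\rho(V_i(\eta_0))|\le Cm^{-1/4}R_i^3\,\rho(V_i(\eta_0)).
\]
By Lemma 3(b), the sums $S_k$ formed with $V_i(\eta')$ have the orders in Proposition 1 under $P_{\eta_0}$. They therefore have the same orders under $P_{\eta'}$. Sections A2 and A3 use the regime only through these orders, and their constants are uniform for true values near $\eta_0$. Their proofs thus apply with $\eta'$ as the true value.
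\end{proof}

\end{document}
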